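# An explicit duality recipe for Γ-limits of a class of free-discontinuity functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouchitté and Phan showed that the Γ-limit of a sequence of non-convex functionals can be read from the convex envelopes of their liftings. In general these envelopes cannot be computed. We first remove the coercivity and metrizability assumptions from their theorem and characterize the points where it holds. We then prove that, for a class of free-discontinuity energies, the envelope can be replaced by the smaller, explicit functional of the calibration method, although this method may have a duality gap. The maps take values in a compact convex set, and the bulk densities are convex in the gradient with $p$-growth, $p>1$. We assume that the surface densities are comparable to a fixed law with infinite slope at zero, that they are concave in the opening, and, for vector-valued maps, that the bulk densities are equicontinuous in the unknown. Examples show that none of these three conditions can be omitted.

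*Keywords:* Non-convex optimization; Γ-convergence; Calibrations; Free discontinuities; Young measures

## 1. Introduction

A non-convex variational problem can be made convex by sending each competitor $u$ to an extreme point $\varphi_u$ of a compact convex set, and then taking the convex envelope $G$ of the lifted energy. Bouchitté and Phan [1, Theorems 2.1 and 2.5] proved that this operation is compatible with Γ-convergence. If $F^\varepsilon$ is uniformly coercive and Γ-converges, its limit at $u$ equals the Γ-limit of the envelopes $G^\varepsilon$ at $\varphi_u$, and can be found by duality. For a single functional of a scalar unknown, the convex representation goes back to Chambolle [2].

In order to use this theorem one has to know $G^\varepsilon$. This is the case when a generalized co-area formula holds [1, Theorem 3.2], [3]. As observed in [1, Sections 5.1 and 5.3], it is not the case for vector-valued maps or for the Mumford–Shah functional. What is available there is the explicit functional $J\le G$ of the calibration method of Alberti, Bouchitté and Dal Maso [4]; see [5] for its numerical use and [6,7] for vector-valued versions. This functional differs from the envelope in general. Lavenant [7] analyzes the discrepancy for convex energies of vector-valued maps. Carioni and Patrini [8] have recently found a duality gap for the planar Mumford–Shah functional with crack-tip Dirichlet data.

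Our main result is that, for a large class of such energies, $J^\varepsilon$ nevertheless gives the exact Γ-limits:
$$
\Gamma\text{-}\liminf J^\varepsilon(\varphi_u)=\Gamma\text{-}\liminf F^\varepsilon(u),\qquad \Gamma\text{-}\limsup J^\varepsilon(\varphi_u)=\Gamma\text{-}\limsup F^\varepsilon(u).
$$
The class consists of energies of maps with values in a compact convex set. The bulk density has $p$-growth and is convex in the gradient. The surface density is concave in the opening and comparable to a fixed law with infinite slope at zero. The coefficients may oscillate arbitrarily fast in $x$. The bulk density may also oscillate arbitrarily fast in $u$ in the scalar case, while it is equicontinuous in $u$ in the vector-valued case. Since $J^\varepsilon\le G^\varepsilon$, the result strengthens the lower bound of [1, Theorem 2.1] on this class. It is not a formal consequence of $J^\varepsilon$ being the calibration functional of $F^\varepsilon$: it fails when any one of our three structural conditions is omitted.

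Section 2 gives the sharp form of the abstract theorem of [1]; this part is elementary. Section 3 contains the main result, which we deduce from a rounding theorem that is uniform over the class. The point is that near a Lebesgue point or a jump point of $u$, suitable subfamilies of calibrations reduce the problem to one where barycenters or level sets can be used. We keep the separate treatment of bulk and surface terms known from the Γ-convergence theory of free-discontinuity problems [9–11]. We also use Lipschitz truncation [12,13], blow-up [14], and the slicing by level sets of [1,3]. In Section 4 we obtain an explicit dual formula for the Γ-limits and give the counterexamples. Section 5 lists some open questions.

## 2. General framework

Let $X$ be a topological space, $Y$ a Hausdorff locally convex space, and $\varphi:u\in X\mapsto\varphi_u\in Y$ a continuous map. We only assume that

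$$\text{the closed convex hull $K$ of $\varphi(X)$ is compact.}\tag{H}$$

To $F:X\to[0,+\infty]$ we associate
$$G(y):=\sup\{\ell(y)\ :\ \ell \text{ continuous and affine on } Y,\ \ell\circ\varphi\le F\}.$$
This is the biconjugate denoted by $(F_0)^{**}$ in [1]. Throughout the paper, $\varepsilon$ runs along a sequence tending to $0$. We use the topological definitions [15]
$$\Gamma\text{-}\liminf F^\varepsilon(u)=\sup_U\liminf_\varepsilon\inf_UF^\varepsilon,\qquad \Gamma\text{-}\limsup F^\varepsilon(u)=\sup_U\limsup_\varepsilon\inf_UF^\varepsilon,$$
where $U$ runs over the neighborhoods of $u$.

**Theorem 2.1.** *Assume (H) and let $u\in X$. The following assertions are equivalent:*

*i) $\varphi_u$ is an extreme point of $K$, and every neighborhood of $u$ contains $\varphi^{-1}(V)$ for some neighborhood $V$ of $\varphi_u$;*

*ii) for every sequence $F^\varepsilon:X\to[0,+\infty]$,*
$$\Gamma\text{-}\liminf G^\varepsilon(\varphi_u)=\Gamma\text{-}\liminf F^\varepsilon(u),\qquad \Gamma\text{-}\limsup G^\varepsilon(\varphi_u)=\Gamma\text{-}\limsup F^\varepsilon(u);$$

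*iii) $G(\varphi_u)=F(u)$ for every l.s.c. $F:X\to[0,+\infty]$.*

The first implication follows the idea of [1, Lemma 2.2], with Milman's theorem [16] in place of representing measures.

**Proof.** *i) ⇒ ii).* The inequalities "$\le$" hold because $G^\varepsilon\circ\varphi\le F^\varepsilon$ and $\varphi$ is continuous.

Let $U$ be a neighborhood of $u$, let $V\ni\varphi_u$ be open with $\varphi^{-1}(V)\subset U$, and let $\eta\in(0,1)$. By Milman's theorem, the extreme points of the closed convex hull $K_0$ of $K\setminus V$ lie in $K\setminus V$. Hence $\varphi_u\notin K_0$. The convex hull of $(K\times\{1\})\cup(K_0\times\{0\})$ is compact and contains $(\varphi_u,1)$. By extremality, it does not contain $(\varphi_u,1-\eta)$. Separating this point from it, we get a continuous affine $\ell$ with
$$\ell\le1\text{ on }K,\qquad \ell\le0\text{ on }K\setminus V,\qquad \ell(\varphi_u)>1-\eta .$$
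For every real $c$ with $0\le c\le\inf_UF^\varepsilon$ we have $c\,\ell\circ\varphi\le F^\varepsilon$, so $G^\varepsilon\ge c\,\ell$. Therefore
$$\inf_{\{\ell>1-\eta\}}G^\varepsilon\ge(1-\eta)\inf_UF^\varepsilon\quad\text{for every }\varepsilon.$$
Since $\{\ell>1-\eta\}$ is a neighborhood of $\varphi_u$, both inequalities "$\ge$" follow.

*ii) ⇒ iii).* Take a constant sequence.

*iii) ⇒ i).* Let $U\ni u$ be open. Applying iii) to $F=\mathbf 1_U$, we find $\ell$ with $\ell\circ\varphi\le\mathbf 1_U$ and $\ell(\varphi_u)>0$. Then $V=\{\ell>0\}$ satisfies $\varphi^{-1}(V)\subset U$.

Suppose that $\varphi_u=(y_1+y_2)/2$ with $y_1\ne y_2$ in $K$. Choose a continuous affine $a$ with $a(y_1)=1$ and $a(y_2)=-1$. Put $A=\max_K|a|$ and $F=A-|a\circ\varphi|$. If $\ell\circ\varphi\le F$, then $\ell\le A-a$ and $\ell\le A+a$ on $K$, so $\ell(y_i)\le A-1$. Hence $G(\varphi_u)\le A-1<F(u)$, a contradiction. □

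**Remark 2.2.** Theorem 2.1 contains [1, Theorem 2.1], even if the embedding there is only assumed to be continuous and injective. Indeed, suppose that the sets $\{F^\varepsilon\le R\}$ lie in a compact set $C_R$. For $U\ni u$ open, $V=Y\setminus\varphi(C_R\setminus U)$ is a neighborhood of $\varphi_u$, and $\inf_{\varphi^{-1}(V)}F^\varepsilon\ge\min\{R,\inf_UF^\varepsilon\}$. So the Γ-limits do not change if $X$ is given the topology induced by $\varphi$, and for that topology i) holds.

## 3. Application to free-discontinuity problems

### 3.1. The calibration functional

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain. Let $M\subset\mathbb R^m$ be compact and convex, with non-empty interior and diameter $D$. We use the embedding proposed in [1, Section 5.1]. Thus $X=L^1(\Omega;M)$, and $Y$ is the dual of $L^1(\Omega;C(M))$ with its weak-star topology. The compact metrizable set $K$ consists of the Young measures $\mu=\mu_x\otimes dx$ on $\Omega\times M$, and $\varphi_u=\delta_{u(x)}\otimes dx$. For $m=1$, the formula $v(x,t)=\mu_x((t,+\infty))$ turns this into the embedding by subgraphs. We put
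$$d(\mu,u):=\int_{\Omega\times M}|t-u(x)|\,d\mu .$$
Then $\mu_n\to\varphi_u$ in $K$ if and only if $d(\mu_n,u)\to0$.

Fix $p>1$, constants $0<\alpha\le\beta$, a modulus of continuity $\omega$, and a concave function $\theta:(0,\infty)\to(0,\infty)$. Such a function is non-decreasing and satisfies
$$\theta(r')\ge\min\{1,r'/r\}\,\theta(r)\qquad\text{for all } r,r'>0.\tag{1}$$
We call $N,m,M,p,\alpha,\beta,\omega,\theta$ the *data*. Constants $c,C$ depend only on them unless otherwise indicated. With the notation of [17], for $A\subset\Omega$ open we consider
$$F(u,A)=\int_Af(x,u,\nabla u)\,dx+\int_{S_u\cap A}\psi(x,|[u]|,\nu_u)\,d\mathcal H^{N-1}$$
if $u\in SBV(A;M)$, and $F(u,A)=+\infty$ otherwise. Here $[u]=u^+-u^-$. The growth and convexity assumptions are:

**(A1)** $f\ge0$ is Borel, continuous in $(t,\xi)\in M\times\mathbb R^{m\times N}$, convex in $\xi$, and
$$\alpha|\xi|^p-\beta\le f(x,t,\xi)\le\beta(1+|\xi|^p).$$

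**(A2)** $\psi$ is l.s.c. on $\Omega\times(0,\infty)\times\mathbb R^N$, is a norm in $\nu$, and
$$\alpha\theta(r)|\nu|\le\psi(x,r,\nu)\le\beta\theta(r)|\nu|.$$

The three structural conditions are:

**(B1)** $\theta(r)/r\to+\infty$ as $r\to0$.

**(B2)** $\psi(x,r',\nu)\ge\min\{1,r'/r\}\,\psi(x,r,\nu)$ for all $r,r'>0$. This holds whenever $\psi$ is concave in $r$.

**(B3)** If $m\ge2$, then $|f(x,t,\xi)-f(x,t',\xi)|\le\omega(|t-t'|)(1+|\xi|^p)$.

The choice $\theta\equiv1$ covers heterogeneous and anisotropic Mumford–Shah energies. The choice $\theta(r)=r^q$, $0<q<1$, gives cohesive energies.

Let $f^*$ be the Fenchel conjugate of $f$ in $\xi$. It is continuous in $(t,\sigma)$ and satisfies
$$-\beta\le f^*(x,t,\sigma)\le c_0(1+|\sigma|^{p'}),\qquad f^*(x,t,0)\le0,\tag{2}$$
with $c_0$ depending on the data. A $C^1$ field $\Phi:A\times M\to\mathbb R^N$ is *admissible* if it vanishes for $x$ outside a compact subset of $A$ and
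$$(\Phi(x,b)-\Phi(x,a))\cdot\nu\le\psi(x,|b-a|,\nu)\qquad\text{for all }x,\ \nu,\text{ and } a\ne b.\tag{3}$$
Writing $\nabla_t\Phi=(\partial_{t_i}\Phi_j)\in\mathbb R^{m\times N}$, we define
$$\Lambda_\Phi:=-\operatorname{div}_x\Phi-f^*(x,t,\nabla_t\Phi),\qquad J(\mu,A):=\sup_{\Phi\text{ admissible}}\int_{A\times M}\Lambda_\Phi\,d\mu .\tag{4}$$
We omit $A$ when $A=\Omega$, and we set $J=+\infty$ outside $K$. For $m=1$, the field $(\sigma^x,\sigma^t)=(\partial_t\Phi,f^*(x,t,\partial_t\Phi))$ satisfies the constraints of [4] and [1, Section 5.3]. Without (3), formula (4) is the Eulerian lifting of [7].

The functional $J$ is convex and l.s.c. By (2), it is non-negative and
$$\sum_iJ(\mu,A_i)\le J(\mu)\qquad\text{for disjoint open sets }A_i\subset\Omega.\tag{5}$$
If $u\in SBV(\Omega;M)$, the divergence of $x\mapsto\Phi(x,u(x))$ has total mass zero. The chain rule [17, Theorem 3.96] then gives
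$$-\int_\Omega(\operatorname{div}_x\Phi)(x,u)\,dx=\int_\Omega\nabla_t\Phi(x,u)\cdot\nabla u\,dx+\int_{S_u}(\Phi(x,u^+)-\Phi(x,u^-))\cdot\nu_u\,d\mathcal H^{N-1}.$$
By Fenchel's inequality and (3), we get $J(\varphi_u)\le F(u)$. Hence $J\le G$.

We can now state the main result.

**Theorem 3.1.** *Let $(f_\varepsilon,\psi_\varepsilon)$ satisfy (A1), (A2) and (B1)–(B3) with data independent of $\varepsilon$. Then, for every $u\in X$,*
$$\Gamma\text{-}\liminf J^\varepsilon(\varphi_u)=\Gamma\text{-}\liminf F^\varepsilon(u),\qquad\Gamma\text{-}\limsup J^\varepsilon(\varphi_u)=\Gamma\text{-}\limsup F^\varepsilon(u).$$

By Theorem 2.1, the same is then true of any functionals lying between $J^\varepsilon$ and $G^\varepsilon$. Theorem 3.1 is a consequence of the following uniform rounding property.

**Theorem 3.2.** *Fix data satisfying (B1). For all $R,\eta_0>0$ there exists $d_0>0$, depending only on $R,\eta_0,\Omega$ and the data, with the following property. Let $(f,\psi)$ satisfy (A1), (A2), (B2), (B3), and let $\mu\in K$ and $u\in X$ satisfy $J(\mu)\le R$ and $d(\mu,u)\le d_0$. Then there is $\tilde u\in SBV(\Omega;M)$ with*
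$$\|\tilde u-u\|_{L^1}\le\eta_0,\qquad F(\tilde u)\le J(\mu)+\eta_0 .$$

The proofs are given in Section 3.5. In Sections 3.2–3.4 we fix a sequence $(f_n,\psi_n)$ satisfying all the assumptions with the same data, together with $\mu_n\in K$ and $u\in X$ such that
$$J_n(\mu_n)\le R,\qquad d(\mu_n,u)\to0.\tag{6}$$

We shall use two standard facts. If $h(y,q)$ is Borel, positively one-homogeneous in $q$ and bounded for $|q|=1$, and if $v$ is a scalar function with finite total variation, then the co-area formula [17, Theorem 3.40] yields
$$\int h(y,Dv)=\int_{\mathbb R}\Big(\int h(y,D\mathbf 1_{\{v>s\}})\Big)ds.\tag{7}$$
If $h$ is l.s.c. and the functions $h(x,\cdot)$ are norms uniformly equivalent to the Euclidean one, then [18]
$$\int_Bh(x,Dv)=\sup\Big\{-\int_Bv\operatorname{div}\zeta\,dx\ :\ \zeta\in C^1_c(B;\mathbb R^N),\ \zeta(x)\cdot\nu\le h(x,\nu)\ \ \forall x,\nu\Big\}.\tag{8}$$

### 3.2. Finiteness of the limit energy

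For $w\in SBV$ and a Borel set $B$, we define the reference energy
$$E(w,B):=|B|+\int_B|\nabla w|^p\,dx+\int_{S_w\cap B}\theta(|[w]|)\,d\mathcal H^{N-1},$$
so that $F_n\le\beta E$.

Let $\mathcal T$ be the set of $\chi\in C^1(M)$ such that $|\chi(a)-\chi(b)|\le\alpha\theta(|a-b|)$ for all $a\neq b$. By (1), it contains the linear functions of slope at most $\alpha\theta(D)/D$. For $\chi\in\mathcal T$ and $\zeta\in C^1_c(A;\mathbb R^N)$ with $|\zeta|\le1$, the field $\chi(t)\zeta(x)$ is admissible. Hence $w(x)=\int\chi\,d\mu_x$ satisfies
$$|Dw|(A)\le J(\mu,A)+c_0\int_{A\times M}(1+|\nabla\chi|^{p'})\,d\mu.\tag{9}$$

**Lemma 3.3.** *Under (6), $u\in SBV(\Omega;M)$ and $E(u,\Omega)<+\infty$.*

**Proof.** We apply (9) to $\mu_n$ and let $n\to\infty$. Linear functions $\chi$ show that $u\in BV$. For $\chi\in\mathcal T$, consider the finite signed measure
$$\kappa_\chi:=|D(\chi\circ u)|-c_0|\nabla\chi(u)|^{p'}dx .$$
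By (5), (9) and the lower semicontinuity of the total variation, $\sum_i\kappa_{\chi_i}(A_i)\le R+c_0|\Omega|$ for every finite family of disjoint open sets $A_i$ and functions $\chi_i\in\mathcal T$. By regularity, this extends to disjoint compact sets, and then to disjoint Borel sets.

Let $(\chi_i)$ be a $C^1$-dense sequence in $\mathcal T$ containing $0$. Let $k_i$ be the density of $\kappa_{\chi_i}$ with respect to $\kappa:=dx+|D^cu|+\mathcal H^{N-1}\llcorner S_u$. We partition $\Omega$ according to the largest among finitely many $k_i$, and use monotone convergence. This gives
$$\int_\Omega\sup_ik_i\,d\kappa\le R+c_0|\Omega|.\tag{10}$$

Given $z\in M$ and $q\in\mathbb R^m$, the function $\chi(t)=\delta\sin(q\cdot(t-z)/\delta)$ has $\nabla\chi(z)=q$ and $|\chi(a)-\chi(b)|\le\min\{|q||a-b|,2\delta\}$. By (B1) and (1), it belongs to $\mathcal T$ for small $\delta$. Given $a\ne b$ in $M$ and $r=|b-a|$, the function
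$$\chi(t)=\frac{\alpha\theta(r)}2\sin^2\Big(\frac{\pi\,(t-a)\cdot(b-a)}{2r^2}\Big)$$
belongs to $\mathcal T$ by (1), and $\chi(b)-\chi(a)=\alpha\theta(r)/2$. By the chain rule, $\sup_ik_i$ is therefore

- at least $\sup_q\{|q^T\nabla u|-c_0|q|^{p'}\}\ge c|\nabla u|^p$, almost everywhere in $\Omega$;
- equal to $+\infty$, $|D^cu|$-almost everywhere;
- at least $\alpha\theta(|[u]|)/2$, $\mathcal H^{N-1}$-almost everywhere on $S_u$.

The conclusion follows from (10). □

From now on $\lambda:=E(u,\cdot)$, which is a finite measure on $\Omega$. Let $\eta\in(0,1/8)$. We say that an open ball $B\Subset\Omega$ is *$\eta$-good* if there are $U_n\in SBV(B;M)$, with the same inner trace on $\partial B$ as $u$, such that
$$\|U_n-u\|_{L^1(B)}\le\eta\lambda(B),\qquad\limsup_n\big[F_n(U_n,B)-(1+C_*\eta)J_n(\mu_n,B)\big]\le C_*\eta\,\lambda(B).\tag{11}$$
Here $C_*$ is a sufficiently large constant depending only on the data. We shall prove that small balls around $\lambda$-almost every point are $\eta$-good.

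### 3.3. Rounding near a Lebesgue point

For $L>0$ and $w\in BV(B;M)$, we introduce an energy with linear growth:
$$f^L(x,t,\xi):=\max_{|\sigma|\le L}\{\sigma\cdot\xi-f^*(x,t,\sigma)\}\ge0,\qquad H^L(w,B):=\int_Bf^L(x,w,\nabla w)\,dx+L|D^sw|(B).$$
The first lemma is a form of Lipschitz truncation.

**Lemma 3.4.** *Let $\eta\in(0,1)$ and $\ell_0\ge1$. There exists $L$, depending only on $\eta,\ell_0$ and the data, with the following property. For every $f$ satisfying (A1), every ball $B\subset\Omega$ and every $w\in BV(B;M)$, there are $\ell\in[\ell_0,L]$ and a Lipschitz map $\hat w:B\to M$ such that, with $H=H^L(w,B)$,*
$$|\nabla\hat w|\le C\ell,\qquad \ell^p|\{\hat w\ne w\}|\le\eta(H+|B|),\qquad F(\hat w,B)\le H+\eta(H+|B|).$$

**Proof.** Let $k$ be an integer to be chosen, and put $\ell_j=2^j\ell_0$. By (A1), the subgradients of $f(x,t,\cdot)$ on $\{|\xi|\le\ell_k\}$ are bounded in terms of $\ell_k$ and the data. We take $L$ larger than this bound, than $\ell_k$ and than $\ell_k^{p-1}$. Then $f^L=f$ for $|\xi|\le\ell_k$. Testing the definition of $f^L$ with $\sigma=c\min\{|\xi|,\ell_k\}^{p-1}\xi/|\xi|$, for $c$ small, and using (2), we get
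$$Q:=\int_B|\nabla w|\min\{|\nabla w|,\ell_k\}^{p-1}dx+\ell_k^{p-1}|D^sw|(B)\le C(H+|B|).$$

Let $\mathcal M$ be the Hardy–Littlewood maximal function of $|Dw|\llcorner B$. The weak $(1,1)$ inequality gives
$$|\{\mathcal M>\ell\}|\le\frac C\ell\Big(\int_{B\cap\{|\nabla w|>\ell/2\}}|\nabla w|\,dx+|D^sw|(B)\Big).$$
Since $p>1$, summing a geometric series yields $\sum_{j=1}^k\ell_j^p|\{\mathcal M>\ell_j\}|\le CQ$. Hence $\ell^p|\{\mathcal M>\ell\}|\le CQ/k$ for some $\ell=\ell_j$.

The Poincaré inequality on the convex sets $B\cap B_\varrho(x)$ gives the usual estimate
$$|w(x)-w(y)|\le C|x-y|(\mathcal M(x)+\mathcal M(y))$$
for $x,y\in B$ outside a null set. So $w$ agrees a.e. on $B\cap\{\mathcal M\le\ell\}$ with a $C\ell$-Lipschitz map. We extend this map to $B$, project it onto $M$, and call the result $\hat w$. Almost everywhere on $B\cap\{\mathcal M\le\ell\}$ we have $\nabla\hat w=\nabla w$ and $|\nabla w|\le\ell_k$, so that $f=f^L$ there. Thus
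$$F(\hat w,B)\le H+C\ell^p|\{\mathcal M>\ell\}|.$$
It remains to take $k\ge C/\eta$. □

The next lemma bounds $H_n^L$ by $J_n$. It uses fields that vary only in a small neighborhood of a value $z$. For these, the non-local constraint (3) is automatically satisfied.

**Lemma 3.5.** *Let $L,\eta>0$. There exist $\delta>0$ and $C_L>0$ with the following property. For every ball $B\subset\Omega$ and every $z\in M$, put $Z=\{x\in B:|u(x)-z|>\delta/2\}$. Then there are $w_n\in BV(B;M)$ such that $w_n\to u$ in $L^1(B\setminus Z)$ and, as $n\to\infty$,*
$$H_n^L(w_n,B)\le J_n(\mu_n,B)+\eta|B|+C_L|Z|+o(1).$$

**Proof.** *Step 1: truncated barycenters.* By (B1), we may choose $\delta$ so small that $4L\delta\le\alpha\theta(4\delta)$. For $|\sigma|\le L$, the supremum defining $f_n^*$ is attained in a ball depending only on $L$ and the data. If $m\ge2$, we may therefore use (B3) to require also that
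$$|f_n^*(x,t,\sigma)-f_n^*(x,t',\sigma)|\le\eta\qquad\text{for }|t-t'|\le3\delta,\ |\sigma|\le L.\tag{12}$$

Let $\tau\in C^1([0,\infty))$ satisfy $\tau(s)=s$ on $[0,\delta]$, $0\le\tau'\le1$, and $\tau'=0$ on $[2\delta,\infty)$. Put
$$T(t)=z+\tau(|t-z|)\frac{t-z}{|t-z|}.$$
This map is $C^1$ and $1$-Lipschitz. It sends $M$ into $M\cap\overline B_{2\delta}(z)$ and is the identity on $\overline B_\delta(z)$. By (1),
$$L|T(a)-T(b)|\le L\min\{|a-b|,4\delta\}\le\alpha\theta(|a-b|).\tag{13}$$
Hence the fields $\Phi=\sigma(x)^T(T(t)-z)$, with $\sigma\in C^1_c(B;\mathbb R^{m\times N})$ and $|\sigma|\le L$, are admissible. They satisfy $|\nabla_t\Phi|\le L$, and $\nabla_t\Phi=\sigma(x)$ for $|t-z|\le\delta$.

We drop the index $n$ for a moment. Let $I^0(\mu)\le J(\mu,B)$ be the supremum in (4) restricted to these fields, and let $w^\mu(x)=\int T\,d\mu_x$. If $I^0(\mu)$ is finite, then $w^\mu\in BV(B;M)$, because $f^*$ is bounded for $|\sigma|\le L$. Moreover,
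$$H^L(w^\mu,B)=\sup_\sigma\Big\{-\int_Bw^\mu\cdot\operatorname{div}\sigma\,dx-\int_Bf^*(x,w^\mu,\sigma)\,dx\Big\}.$$
Indeed, our fields $\sigma$ are dense in $L^1(dx+|Dw^\mu|)$ among the Borel fields bounded by $L$, and over Borel fields the supremum is computed pointwise. Let $C_L$ be twice the bound given by (2) for $|f^*|$ on $\{|\sigma|\le L\}$. Comparing the last formula with $I^0(\mu)$, we obtain
$$H^L(w^\mu,B)\le I^0(\mu)+C_L\,\mu(B\times\{|t-z|>\delta\})+e(\mu),\tag{14}$$
where
$$e(\mu):=\int_{B\times\{|t-z|\le\delta\}}\max_{|\sigma|\le L}|f^*(x,t,\sigma)-f^*(x,w^\mu(x),\sigma)|\,d\mu .$$
We also note that
$$\mu_n(B\times\{|t-z|>\delta\})\le|Z|+2d(\mu_n,u)/\delta.\tag{15}$$

*Step 2: the case $m\ge2$.* Take $w_n=w^{\mu_n}$. Then $w_n\to T(u)$ in $L^1(B)$, and $T(u)=u$ outside $Z$. By (12), $e(\mu_n)\le\eta|B|$. The conclusion follows from (14) and (15).

*Step 3: the case $m=1$.* Now (12) is not available. However, $e(\varphi_y)=0$ for every $y\in X$, because $w^{\varphi_y}=T(y)$ equals $y$ where $|y-z|\le\delta$. We reduce to this situation by slicing.

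Let $I(\mu)$ be the supremum in (4) restricted to the fields
$$\Phi(x,t)=\int_z^tT'(t')\,\sigma(x,t')\,dt',\qquad\sigma\in C^1_c(B\times\mathbb R;\mathbb R^N),\quad|\sigma|\le L.$$
They are admissible by (13), so $I^0\le I\le J(\cdot,B)$.

Put $v(x,t)=\mu_x((t,+\infty))$ on $B\times\mathbb R$. Then $D_tv=-\mu$. For any $\Phi$ that is compactly supported in $x$ and is a primitive in $t$ as above,
$$-\int\operatorname{div}_x\Phi\,d\mu=-\iint v\operatorname{div}_x\partial_t\Phi\,dx\,dt .$$
The fields $\int_z^t\sigma\,dt'$ with $|\sigma|\le\alpha\theta(D)/D$ are also admissible. So this identity shows that $Dv$ is a finite measure whenever $J(\mu,B)<\infty$. It is concentrated on $B\times M$. Whenever $Dv$ is finite, the density argument of Step 1, now in $L^1(|Dv|)$, gives
$$I(\mu)=\int_{B\times M}h(x,t,Dv),\qquad h(x,t,q^x,q^t):=\max_{|\sigma|\le LT'(t)}\{\sigma\cdot q^x+q^tf^*(x,t,\sigma)\}.$$

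For $s\in(0,1)$, the set $\{v>s\}$ is the subgraph of $y_s(x):=\inf\{t:v(x,t)\le s\}$, and $\mu=\int_0^1\varphi_{y_s}\,ds$ over $B$. By (7), $I(\mu)=\int_0^1I(\varphi_{y_s})\,ds$. By (14), for almost every $s$,
$$H^L(T(y_s),B)\le\Theta(s):=I(\varphi_{y_s})+C_L|B\cap\{|y_s-z|>\delta\}|.$$

We apply this to $\mu=\mu_n$, and put $d_n=d(\mu_n,u)+1/n$. By (15),
$$\int_0^1\Theta(s)\,ds\le J_n(\mu_n,B)+C_L|Z|+o(1),\qquad\int_0^1\|y_s-u\|_{L^1(B)}\,ds\le d_n .$$
The set of $s$ such that $\|y_s-u\|_{L^1(B)}\le\sqrt{d_n}$ has measure at least $1-\sqrt{d_n}$. Since $\Theta\ge0$ and $J_n(\mu_n,B)\le R$, for large $n$ this set contains some $s_n$ with $\Theta(s_n)\le J_n(\mu_n,B)+C_L|Z|+o(1)$. We take $w_n=T(y_{s_n})$. □

**Lemma 3.6.** *For almost every $x_0\in\Omega$, all sufficiently small balls centered at $x_0$ are $\eta$-good.*

**Proof.** Write $B=B_\varrho(x_0)$. For almost every $x_0$, with $z=u(x_0)$, we have as $\varrho\to0$
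$$\int_B\big(|u-z|+|\nabla u-\nabla u(x_0)|^p\big)dx+\lambda(S_u\cap B)=o(|B|).\tag{16}$$
Put $\ell_0=1+|\nabla u(x_0)|$. Take $L$ from Lemma 3.4, and then $\delta$ and $C_L$ from Lemma 3.5. These numbers do not depend on $\varrho$, so $|Z|=o(|B|)$. For fixed $\varrho$, let $w_n$ be given by Lemma 3.5. Let $\hat w_n$ and $\ell_n\in[\ell_0,L]$ be obtained from $w_n$ by Lemma 3.4.

We now restore the boundary values. Let $\Pi(k,a,b)$ be the projection of $b$ onto the closed ball of center $a$ and radius $k\ge0$. The map $\Pi$ is Lipschitz, it is $1$-Lipschitz in $a$, and its value lies on the segment $[a,b]$. With $k(x)=\operatorname{dist}(x,\partial B)$, set
$$U_n(x):=\Pi\big(k(x),u(x),\hat w_n(x)\big).$$
Then $U_n\in SBV(B;M)$, $S_{U_n}\subset S_u$, $|[U_n]|\le|[u]|$, and
$$|\nabla U_n|\le C(\ell_n+|\nabla u-\nabla u(x_0)|).$$
Since $|U_n-u|\le k$, the traces of $U_n$ and $u$ agree, and the first inequality in (11) holds for $\varrho\le\eta$.

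Outside the set $W_n:=\{|\hat w_n-u|>k\}$ we have $U_n=\hat w_n$, and the gradients agree a.e. Hence
$$F_n(U_n,B)\le F_n(\hat w_n,B)+C\ell_n^p|W_n|+C\int_B|\nabla u-\nabla u(x_0)|^pdx+\beta\lambda(S_u\cap B).$$
Since $k>0$ in $B$ and $w_n\to u$ in $L^1(B\setminus Z)$, we have $|W_n|\le|\{\hat w_n\ne w_n\}|+|Z|+o(1)$. Lemmas 3.4 and 3.5 now show that, as $n\to\infty$, the first two terms on the right add up to at most
$$(1+C\eta)J_n(\mu_n,B)+C\eta|B|+C(C_L+L^p)|Z|+o(1).$$
For small $\varrho$, by (16), the term containing $|Z|$ and the two remaining terms add up to at most $\eta|B|$. Since $|B|\le\lambda(B)$, this proves (11). □

### 3.4. Rounding near a jump point

**Lemma 3.7.** *For $\mathcal H^{N-1}$-almost every $x_0\in S_u$, all sufficiently small balls centered at $x_0$ are $\eta$-good.*

**Proof.** Up to an $\mathcal H^{N-1}$-null set, $S_u$ is covered by countably many $C^1$ hypersurfaces. Let $\Sigma$ be one of them and write $B=B_\varrho(x_0)$. By the standard density theorems [17, Sections 2.9 and 3.7], $\mathcal H^{N-1}$-almost every $x_0\in S_u\cap\Sigma$ has the following properties as $\varrho\to0$:
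$$\lambda(B\setminus\Sigma)=o(\varrho^{N-1}),\qquad\lim\frac{\lambda(B)}{\varrho^{N-1}}\in(0,\infty),\qquad\int_B|u-u_0|\,dx=o(\varrho^N).\tag{17}$$
Here $u_0$ takes two values $a\ne b$ of $M$ on the two sides $B^-$, $B^+$ of $\Sigma$ in $B$. We put $r=|b-a|$. In this proof, the symbols $o(\cdot)$ and $O(\cdot)$ refer to $\varrho\to0$ and are independent of $n$.

*Step 1: extension of the two sides.* Near $x_0$, write $\Sigma$ as a graph $x_N=\gamma(x')$ over its tangent plane. The reflection $\iota(x',x_N)=(x',2\gamma(x')-x_N)$ is a local $C^1$ diffeomorphism. It fixes $\Sigma$, exchanges the two sides, and maps $B_\varrho(x_0)$ into $B_{2\varrho}(x_0)$ for small $\varrho$.

Consider the map equal to $u$ on $B^-$ and to $u\circ\iota$ on $B^+$. Its two traces on $\Sigma$ agree. Let $u^a$ be its projection onto $\overline B_{\eta r}(a)$. Define $u^b$ in the same way, exchanging the two sides and projecting onto $\overline B_{\eta r}(b)$. Both maps belong to $SBV(B;M)$, and
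$$E(u^a,B)+E(u^b,B)\le C\lambda(B_{2\varrho}(x_0)\setminus\Sigma)=o(\varrho^{N-1}).\tag{18}$$
Outside the set $\{|u-u_0|>\eta r\}$, whose measure in $B$ is $o(\varrho^N)$, we have $u^a=u$ on $B^-$ and $u^b=u$ on $B^+$.

*Step 2: choice of an interface.* Take $g\in C^1(\mathbb R;[0,1])$ with $|g'|\le1$, $g(0)\le\eta$ and $g(1)\ge1-\eta$. Put $\chi(t)=g((t-a)\cdot(b-a)/r^2)$, so that
$$|\chi(t)-\chi(t')|\le\min\{1,|t-t'|/r\}.$$
Let $\zeta\in C^1_c(B;\mathbb R^N)$ satisfy $\zeta(x)\cdot\nu\le\psi_n(x,r,\nu)$ for all $x,\nu$. By (B2) and the evenness of $\psi_n$ in $\nu$, the field $\Phi=\chi(t)\zeta(x)$ is admissible. Moreover $|\nabla_t\Phi|\le\beta\theta(r)/r$. By (2) and (8), the function $w_n(x)=\int\chi\,d(\mu_n)_x$ belongs to $BV(B)$ and
$$\int_B\psi_n(x,r,Dw_n)\le J_n(\mu_n,B)+O(\varrho^N).$$
By (7), there is $s_n\in(2\eta,1-2\eta)$ such that $P_n:=\{w_n>s_n\}$ has finite perimeter in $B$ and
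$$\int_{B\cap\partial^*P_n}\psi_n(x,r,\nu_{P_n})\,d\mathcal H^{N-1}\le\frac{J_n(\mu_n,B)+O(\varrho^N)}{1-4\eta}.\tag{19}$$
On $P_n\triangle B^+$ we have $|w_n-\chi(u_0)|\ge\eta$. Since $w_n\to\chi(u)$ in $L^1(B)$, it follows from (17) that $\limsup_n|P_n\triangle B^+|=o(\varrho^N)$.

*Step 3: the competitor.* Let $V_n=u^b$ on $P_n$ and $V_n=u^a$ on $B\setminus P_n$. Then $V_n\in SBV(B;M)$ by [17, Theorem 3.84]. On $\partial^*P_n$ its opening is at most $(1+2\eta)r$. By (B2), its surface density there is at most $(1+2\eta)\psi_n(x,r,\nu_{P_n})$. Its other jumps are jumps of $u^a$ or $u^b$. Hence, by (18), (19) and the measure estimates above,
$$F_n(V_n,B)\le\frac{1+2\eta}{1-4\eta}J_n(\mu_n,B)+o(\varrho^{N-1}),\qquad\limsup_n|\{V_n\ne u\}|=o(\varrho^N).$$

By Fubini's theorem, there is $\varrho_n\in((1-\eta)\varrho,\varrho)$ such that the traces of $V_n$ and $u$ on $\partial B_{\varrho_n}(x_0)$ differ on a set of area at most $|\{V_n\ne u\}|/(\eta\varrho)$. Put $U_n=V_n$ in $B_{\varrho_n}(x_0)$ and $U_n=u$ in the rest of $B$. Then
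$$F_n(U_n,B)\le F_n(V_n,B)+\beta\theta(D)\frac{|\{V_n\ne u\}|}{\eta\varrho}+\beta\lambda\big(B\setminus B_{(1-\eta)\varrho}(x_0)\big).$$
For small $\varrho$, by (17), the last term is at most $\beta N\eta\lambda(B)$, and the terms $o(\varrho^{N-1})$ are at most $\eta\lambda(B)$. Also $\|U_n-u\|_{L^1(B)}\le D|B|\le\eta\lambda(B)$ for small $\varrho$. This proves (11). □

### 3.5. Proofs of the theorems

**Proof of Theorem 3.2.** Suppose that the statement fails for some $R$ and $\eta_0$. Then there are $(f_n,\psi_n)$, $\mu_n$ and $y_n\in X$, with $J_n(\mu_n)\le R$ and $d(\mu_n,y_n)\to0$, for which no $\tilde u$ exists. By (9) with linear $\chi$, the barycenters $x\mapsto\int t\,d(\mu_n)_x$ are bounded in $BV(\Omega)$. Their $L^1$ distance from $y_n$ is at most $d(\mu_n,y_n)$. Along a subsequence, therefore, $y_n\to u$ in $X$ and (6) holds.

Let $\eta\in(0,1/8)$. By Lemmas 3.3, 3.6 and 3.7, all small balls centered at $\lambda$-almost every point are $\eta$-good. For each center, all but countably many of them have $\lambda(\partial B)=0$. The Vitali–Besicovitch theorem [17, Theorem 2.19] then gives finitely many $\eta$-good balls $B_i$, with disjoint closures, such that $\lambda(\Omega\setminus\bigcup_iB_i)\le\eta$.

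Let $u_n$ be equal to the map $U_n$ of (11) in each $B_i$, and to $u$ elsewhere. Since the traces agree, no jump is created on the spheres $\partial B_i$. By (5) and (11),
$$\|u_n-u\|_{L^1}\le\eta\lambda(\Omega),\qquad\limsup_n\big[F_n(u_n)-J_n(\mu_n)\big]\le C_*\eta\,(R+\lambda(\Omega))+\beta\eta .$$
For $\eta$ small and $n$ large, $\tilde u=u_n$ satisfies $\|\tilde u-y_n\|_{L^1}\le\eta_0$ and $F_n(\tilde u)\le J_n(\mu_n)+\eta_0$. This is a contradiction. □

**Proof of Theorem 3.1.** The inequalities "$\le$" follow from $J^\varepsilon\circ\varphi\le F^\varepsilon$. Since $K$ is metrizable, the Γ-limits of $J^\varepsilon$ can be computed along sequences $\mu_\varepsilon\to\varphi_u$ in $K$. Fix such a sequence and $R,\eta_0>0$. By Theorem 3.2, for every small $\varepsilon$ such that $J^\varepsilon(\mu_\varepsilon)\le R$,
$$\inf\{F^\varepsilon(w):\|w-u\|_{L^1}\le\eta_0\}\le J^\varepsilon(\mu_\varepsilon)+\eta_0 .$$
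If the lower (respectively upper) limit of $J^\varepsilon(\mu_\varepsilon)$ is finite, we take $R$ larger than it. We then pass to the lower (respectively upper) limit, and let $\eta_0\to0$. □

## 4. Duality schemes and examples

### 4.1. Dual formula for the Γ-limits

For a load $g\in L^1(\Omega;C(M))$, the dual problem of the calibration method is
$$S^\varepsilon(g):=\sup_{\Phi\text{ admissible}}\int_\Omega\min_{t\in M}\big\{-\operatorname{div}_x\Phi(x,t)-f_\varepsilon^*(x,t,\nabla_t\Phi(x,t))-g(x,t)\big\}\,dx .$$
It is a concave maximization under the linear constraints (3). The quantity $\int(\Lambda_\Phi-g)\,d\mu$ is concave in $\Phi$, and it is affine and continuous in $\mu$ on the compact convex set $K$. The minimax theorem therefore gives
$$S^\varepsilon(g)=\min_{\mu\in K}\{J^\varepsilon(\mu)-\langle\mu,g\rangle\}\le\inf_{u\in X}\{F^\varepsilon(u)-\langle\varphi_u,g\rangle\}.\tag{20}$$

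The dual sets of [1, Theorem 2.5] are defined by the sign of the last, non-convex, infimum. We replace them by
$$C^\varepsilon:=\{g:S^\varepsilon(g)\ge0\}.$$
Let $Li(C^\varepsilon)$ and $Ls(C^\varepsilon)$ be their lower and upper Kuratowski limits in $L^1(\Omega;C(M))$. We also write $g_u(x,t)=|t-u(x)|$.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, for every $u\in X$,*
$$\begin{aligned}\Gamma\text{-}\liminf F^\varepsilon(u)&=\sup_{k>0}\ \liminf_\varepsilon S^\varepsilon(-kg_u)=\sup_{g\in Li(C^\varepsilon)}\langle\varphi_u,g\rangle,\\ \Gamma\text{-}\limsup F^\varepsilon(u)&=\sup_{k>0}\ \limsup_\varepsilon S^\varepsilon(-kg_u)=\sup_{g\in Ls(C^\varepsilon)}\langle\varphi_u,g\rangle .\end{aligned}$$
*In particular, if $C^\varepsilon$ has a Kuratowski limit $C^0$, then $F^\varepsilon$ Γ-converges to $u\mapsto\sup_{g\in C^0}\int_\Omega g(x,u(x))\,dx$.*

**Proof.** Call $a_1,a_2,a_3$ the three terms of the first line. We show that $a_1\le a_2\le a_3\le a_1$.

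Suppose that $a_2<\infty$. Let $\eta_0\in(0,1)$ and $R=a_2+1$, take $d_0$ from Theorem 3.2, and put $k=R/d_0$. By (20), for infinitely many $\varepsilon$ there is $\mu_\varepsilon$ with
$$J^\varepsilon(\mu_\varepsilon)+k\,d(\mu_\varepsilon,u)\le a_2+\eta_0 .$$
Both terms are non-negative, so Theorem 3.2 applies. It gives $u_\varepsilon$ with $\|u_\varepsilon-u\|_{L^1}\le\eta_0$ and $F^\varepsilon(u_\varepsilon)\le a_2+2\eta_0$. Hence $a_1\le a_2$.

If $c<\liminf_\varepsilon S^\varepsilon(-kg_u)$, then $g=c/|\Omega|-kg_u$ belongs to $C^\varepsilon$ for all small $\varepsilon$, and $\langle\varphi_u,g\rangle=c$. Hence $a_2\le a_3$.

Finally, let $g_\varepsilon\in C^\varepsilon$ converge to $g$, and let $u_\varepsilon\to u$. By (20), $F^\varepsilon(u_\varepsilon)\ge\langle\varphi_{u_\varepsilon},g_\varepsilon\rangle\to\langle\varphi_u,g\rangle$. Hence $a_3\le a_1$.

For the second line, we exchange "for infinitely many $\varepsilon$" and "for all small $\varepsilon$", and we argue along a subsequence in the last step. □

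**Remark 4.2.** Theorem 3.2 also controls the gap in (20) a posteriori. Let $g$ be $1$-Lipschitz in $t$. Suppose that a solution $\mu$ of the convex problem satisfies $J^\varepsilon(\mu)\le R$ and $d(\mu,u)\le d_0$ for some $u$. Then the gap is at most $2\eta_0+d(\mu,u)$, whatever the microstructure of the coefficients.

### 4.2. The role of the structural conditions

**Theorem 4.3.** *Let $\Omega=(0,1)^2$. For each of the conditions (B1), (B2), (B3), there is a sequence satisfying (A1), (A2) and the other two conditions, with fixed data, such that for some $u\in X$*
$$\Gamma\text{-}\limsup J^\varepsilon(\varphi_u)<\Gamma\text{-}\liminf F^\varepsilon(u).$$
*In the case of (B1), such a sequence exists, with $M=[0,1]$ and suitable $\alpha,\beta$, for every $p>1$ and every concave $\theta$ that violates (B1).*

These sequences are uniformly coercive, and Theorem 2.1 applies to their envelopes. So it is the passage from $G^\varepsilon$ to $J^\varepsilon$ that fails. The first and third examples lower $J$ by spreading a graph in the vertical direction, as does the competitor of [8]. The second uses a topological obstruction along circles, in the spirit of the multi-valued examples discussed in [7].

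**Proof.** For the first two examples, let $\varepsilon=1/n$ and divide $\Omega$ into squares of side $\varepsilon$. In each square, let $(\varrho,\vartheta)$ be polar coordinates around the center, and let $e_\vartheta$ be the unit tangential vector. Fix a continuous $h:[0,\infty)\to[0,1]$, compactly supported in $(0,1/2)$ and equal to $1$ on $[1/8,3/8]$. Put
$$e_\varepsilon(x)=h(\varrho/\varepsilon)\,e_\vartheta .$$
We bound $F^\varepsilon(w)$ from below by slicing along the circles $\{\varrho=\text{const}\}$ [17, Section 3.11]. On almost every circle, $w$ is in $SBV$ with derivative $\partial_\tau w=\nabla w\,e_\vartheta$. The surface energy of $w$ is at least the integral in $\varrho$ of the jump energies of these restrictions.

*Failure without (B1).* Let $\theta'(0):=\lim_{r\to0}\theta(r)/r$ be finite, and let $M=[0,1]$. For a constant $\kappa>0$, put
$$f_\varepsilon(x,\xi)=|\xi-e_\varepsilon(x)|^p,\qquad\psi_\varepsilon(r,\nu)=\big(\kappa\theta(r)+\min\{pr,\pi\varepsilon\}\big)|\nu| .$$
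The function $\psi_\varepsilon$ is concave in $r$, and (A2) holds because $\theta(r)\ge\theta(1)\min\{1,r\}$.

Consider a circle $\mathcal C$ of radius $\varrho<\varepsilon/2$. On it, $h=h(\varrho/\varepsilon)$ is constant. Let $S$ be the sum of the openings of $w$ on $\mathcal C$, so that $|\int_{\mathcal C}\partial_\tau w|\le S$. By convexity, $|\partial_\tau w-h|^p\ge h^p-ph^{p-1}\partial_\tau w$. Since also $\int_{\mathcal C}h^p\le\pi\varepsilon$, we get
$$\int_{\mathcal C}|\partial_\tau w-h|^p\ge\int_{\mathcal C}h^p-\min\{pS,\pi\varepsilon\}.$$
By subadditivity, the jump energy on $\mathcal C$ is at least $\min\{pS,\pi\varepsilon\}$. Integrating in $\varrho$ and summing over the squares, we find
$$F^\varepsilon(w)\ge c_1:=2\pi\int_0^{1/2}s\,h(s)^p\,ds>0\qquad\text{for every }w.$$

Now let $(\mu_\varepsilon)_x$ be the uniform probability on $[0,\delta]$ for every $x$, with $\delta=\sqrt\varepsilon$. Then $\mu_\varepsilon\to\varphi_0$. The divergence term in (4) integrates to zero, and $f_\varepsilon^*(x,\sigma)\ge\sigma\cdot e_\varepsilon(x)$. By (3),
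$$\int\Lambda_\Phi\,d\mu_\varepsilon\le-\frac1\delta\int_\Omega(\Phi(x,\delta)-\Phi(x,0))\cdot e_\varepsilon\,dx\le\kappa\theta'(0)+\pi\sqrt\varepsilon .$$
It suffices to take $\kappa<c_1/\theta'(0)$ and $u=0$.

*Failure without (B3).* Let $M$ be the closed unit disc of $\mathbb C\simeq\mathbb R^2$, and let $P$ be the projection onto $M$. Take $\theta\equiv1$, $\psi=|\nu|$, and
$$f_\varepsilon(x,t,\xi)=|\xi-iP(t/\varepsilon)\otimes e_\varepsilon(x)|^2+W(t/\varepsilon),\qquad W(y)=\min\{1,(|y|-1)^2\}.$$
Let $(\mu_\varepsilon)_x$ be the uniform probability on the circle $\{|t|=\varepsilon\}$. On this circle,
$$f_\varepsilon^*(x,t,\nabla_t\Phi)\ge\nabla_t\Phi\cdot\big((it/\varepsilon)\otimes e_\varepsilon(x)\big).$$
The right-hand side is the tangential derivative of $t\mapsto\Phi(x,t)\cdot e_\varepsilon(x)$, so it has mean zero. Hence $J^\varepsilon(\mu_\varepsilon)=0$, while $\mu_\varepsilon\to\varphi_0$.

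On the other hand, there is $c_2\in(0,1]$ such that
$$s\int_0^{2\pi}\big(|U'/s-iP(U)|^2+W(U)\big)\,d\vartheta\ge c_2$$
for every $s\in[1/8,3/8]$ and every $2\pi$-periodic $U\in H^1$. Otherwise a minimizing sequence, which is bounded in $H^1$, would give in the limit a periodic solution of $U'=isU$ with $|U|=1$. This is impossible, because $s\notin\mathbb Z$.

Applying this to $U=w/\varepsilon$, we see that a circle of radius $\varepsilon s$ without jumps carries energy at least $c_2\varepsilon$. A circle with a jump carries at least $1\ge c_2\varepsilon$. Integrating in $\varrho$ and summing over the squares gives $F^\varepsilon(w)\ge c_2/4$ for every $w$.

*Failure without (B2).* Let $M=[0,1]$, $\theta\equiv1$, $f=|\xi|^2$ and $u=\frac12\mathbf 1_{\{x_2>1/2\}}$.

For $k>0$, let $\mathcal S_k$ be the set of functions $w_0+j\mathbf 1_{(c,1)}$ from $(0,1)$ into $[0,1]$, with $\int|w_0'|^2\le k$, $j\in\mathbb R$ and $c\in[1/4,3/4]$. This set is compact in $L^1(0,1)$, and $j$ is a continuous function on it. We can therefore choose $\ell=\ell_\varepsilon\in(0,\varepsilon)$ so small that, for two elements of $\mathcal S_{1/\varepsilon}$ at distance at most $\sqrt\ell$, the values of $j$ differ by less than $2\varepsilon^2$. For small $\varepsilon$, put
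$$\gamma_\varepsilon(x_1)=\tfrac12+\varepsilon\sin(\pi x_1/\ell),\qquad\psi_\varepsilon(x,r,\nu)=\min\big\{2,\,1+\varepsilon^{-2}|r-\gamma_\varepsilon(x_1)|\big\}\,|\nu| .$$

With $\delta=\sqrt\varepsilon$, let $(\mu_\varepsilon)_x$ be the uniform probability on $[u(x),u(x)+\delta]$. Since $f^*\ge0$,
$$\int\Lambda_\Phi\,d\mu_\varepsilon\le\int_0^1\frac1\delta\int_0^\delta\big[\Phi_2(x_1,\tfrac12,t+\tfrac12)-\Phi_2(x_1,\tfrac12,t)\big]\,dt\,dx_1 .$$
The oscillation of $\Phi_2$ in $t$ is at most $2$. So replacing $t+\frac12$ by $t+\gamma_\varepsilon(x_1)$ changes the right-hand side by at most $2\varepsilon/\delta$. After this replacement the bracket is at most $1$, by (3). Hence $\Gamma\text{-}\limsup J^\varepsilon(\varphi_u)\le1$.

Now let $w_\varepsilon\to u$ with $F^\varepsilon(w_\varepsilon)\le R$, possibly along a subsequence. Let $N_\varepsilon(y)$ be the jump energy of the slice $w_\varepsilon(y,\cdot)$, so that $\int_0^1N_\varepsilon\le F^\varepsilon(w_\varepsilon)$. Since $w_\varepsilon$ is bounded in $BV$,
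$$\int_0^{1-\ell}\|w_\varepsilon(y+\ell,\cdot)-w_\varepsilon(y,\cdot)\|_{L^1}\,dy=O(\ell).$$
Fix $k>0$. For all $y$ outside a set of measure at most $2R/k+o(1)$, the following hold:

- the slices at $y$ and $y+\ell$ have Dirichlet energy at most $k$, and are at distance at most $\sqrt\ell$ from each other;
- both slices have a jump in $[1/4,3/4]$, since otherwise they would be uniformly Hölder there and could not be close to the slice of $u$;
- $|\sin(\pi y/\ell)|\ge2\varepsilon$, so that $|\gamma_\varepsilon(y)-\gamma_\varepsilon(y+\ell)|\ge4\varepsilon^2$.

For such $y$ and $\varepsilon<1/k$, we claim that $N_\varepsilon(y)+N_\varepsilon(y+\ell)\ge3$. Otherwise both terms are less than $2$. Each slice then has exactly one jump and belongs to $\mathcal S_{1/\varepsilon}$. The two openings lie within $\varepsilon^2$ of $\gamma_\varepsilon(y)$ and $\gamma_\varepsilon(y+\ell)$ respectively, so they differ by at least $2\varepsilon^2$. This contradicts the choice of $\ell$.

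Integrating in $y$, and letting $\varepsilon\to0$ and then $k\to\infty$, we obtain $\Gamma\text{-}\liminf F^\varepsilon(u)\ge3/2$. □

## 5. Perspectives and open problems

### 5.1. Cohesive laws with finite slope

In the first example of Theorem 4.3, the ratio $\psi_\varepsilon/r$ has a limit as $r\to0$, but not uniformly in $\varepsilon$. We have not treated laws with finite slope for which this convergence is uniform. Bulk and surface energies then interact, and a Cantor part has to be taken into account.

### 5.2. A rate in the rounding theorem

The number $d_0$ in Theorem 3.2 is obtained by compactness. An explicit value would turn Remark 4.2 into a computable bound for the algorithms of [5].

### 5.3. The limit away from graphs

Theorem 3.1 identifies the Γ-limits of $J^\varepsilon$ only at the points $\varphi_u$, which is what is needed to identify those of $F^\varepsilon$. Accordingly, Theorem 4.1 gives the convergence of $C^\varepsilon$ only as a sufficient condition for Γ-convergence. It remains to describe the limit of $J^\varepsilon$ on the whole of $K$, and to decide when it is the calibration functional of the limit energy.
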